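# SET CONVERGENCE FROM A SINGLE NEAREST-POINT ARGUMENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

For non-empty closed subsets of a compact metric space, Schochetman and Smith characterized Hausdorff metric convergence by means of limit sets, approximating points and nearest-point selections. We give a short, self-contained proof of their full equivalence, for sequences and for families indexed by the positive reals. The proof rests on one extraction of a convergent subsequence and one triangle inequality. With a fixed reference point, this step gives convergence of the selections. With a reference point at which the Hausdorff distance is attained, the same step gives convergence of the sets.

**Key Words and Phrases**

Hausdorff metric, Kuratowski limits, distance function, nearest-point selection, uniqueness point, infinite horizon optimization.

## 1 Introduction

An infinite horizon optimization problem is commonly approached by solving its finite horizon truncations. When a truncation has several optimal strategies, two questions arise. Do the sets of optimal strategies converge as the horizon grows? Can ties be broken so that the chosen strategies converge? Schochetman and Smith [7] tied these questions together for strategies in a compact metric space, breaking ties by nearness to a reference point (see also [8]). Their main result is an equivalence of four conditions. It is established for general closed sets in Theorems 3.4, 4.2 and 5.2 of [7], and stated for solution algorithms in Theorem 6.1. Our purpose is to simplify its proof.

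The argument in [7] uses two inductive constructions of indices, a finite covering, and four proofs by contradiction, each with its own convergent subsequence. A much shorter proof can be assembled from the standard theory of set convergence, for which see Kuratowski [4], Beer [1], and Rockafellar and Wets [5]. The shortest such route known to us has three stages.

1. Equality of the limit sets implies pointwise convergence of the distance functions. For Euclidean space, see [5, Corollary 4.7] or Royset [6, Proposition 2.1].
2. By equicontinuity, this convergence is uniform, which is Hausdorff convergence. See Kapovitch, Lebedeva and Petrunin [3, Definition 0.17 and Exercise 0.19].
3. Cluster points of nearest points are nearest points, so the selections converge at uniqueness points. See [5, Proposition 4.9] or the maximum theorem of Berge [2].

Each stage calls on compactness. The first two may be replaced by an argument for each half of the Hausdorff metric, as in [7, Lemma 4.1].

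We observe that the third stage can be carried out directly from the limit sets, and that it makes the other two unnecessary if the reference point is allowed to move. Thus we need no preliminary theorem on pointwise convergence, no Arzelà–Ascoli or covering argument, and no separate treatment of the two halves of the metric. Beyond the existence of maxima and minima, the proof of the equivalence uses compactness once.

The ingredients are classical, and only their arrangement is offered as a contribution. Lemma 3.1 below is a metric space form of one half of the graphical convergence of projections [5, Example 5.35], and its proof is the closed graph argument familiar from Berge's theorem. Formula (2) is standard. So is the device of testing uniform convergence at moving points, which belongs to the theory of continuous convergence of Hahn and Carathéodory. The choice $p=x$ in the step from (iv) to (ii) is taken from [7]. No result from the references is assumed in our proofs.

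In section 2 we express the Hausdorff metric through distance functions. In section 3 we do the same for the limit sets and prove the one lemma that is needed. Section 4 contains the equivalence theorem, and section 5 specializes it to infinite horizon optimization.

## 2 Distances between Closed Subsets

Throughout, $(X,d)$ is a compact metric space and $\mathcal C(X)$ is the collection of its non-empty closed subsets. For $p$ in $X$ and $K$ in $\mathcal C(X)$, write $d(p,K)=\min_{x\in K}d(p,x)$. A point of $K$ attaining this minimum is said to be *nearest* to $p$. The triangle inequality gives

$$d(p,K)\le d(p,y)+d(y,K),\qquad p,y\in X. \tag{1}$$

In particular, $d(\cdot,K)$ is continuous. The *Hausdorff metric* on $\mathcal C(X)$ is

$$D(C,K)=\max\Big\{\max_{p\in C}d(p,K),\ \max_{p\in K}d(p,C)\Big\}.$$

It has the familiar equivalent form

$$D(C,K)=\max_{p\in X}\,|d(p,C)-d(p,K)|. \tag{2}$$

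Indeed, if $y$ is a point of $C$ nearest to $p$, then (1) gives $d(p,K)-d(p,C)\le d(y,K)\le D(C,K)$, and the roles of $C$ and $K$ may be exchanged. Equality holds at a point of $C\cup K$ attaining the maximum that defines $D(C,K)$, since one of the two distances vanishes there.

## 3 Limit Sets and Nearest Points

Let $\{F_i\}$ be a family in $\mathcal C(X)$, where $i$ ranges over either the positive integers or the positive reals. A point belongs to $\liminf F_i$ if each of its neighborhoods meets $F_i$ for all large $i$. It belongs to $\limsup F_i$ if each of its neighborhoods meets $F_i$ for arbitrarily large $i$. The open ball of radius $\epsilon$ about $x$ meets $F_i$ exactly when $d(x,F_i)<\epsilon$, so these definitions read

$$\liminf F_i=\{x:\lim_{i\to\infty} d(x,F_i)=0\},\qquad \limsup F_i=\{x:\liminf_{i\to\infty} d(x,F_i)=0\}. \tag{3}$$

**Lemma 3.1** *Suppose $F=\liminf F_i=\limsup F_i$. For each $i$, let $p_i$ be any point of $X$ and let $x_i$ be a point of $F_i$ nearest to $p_i$. Then every sequence of indices tending to infinity has a subsequence along which $p_i\to p$ and $x_i\to x$, where $p\in X$ and $x$ is a point of $F$ nearest to $p$.*

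Proof: By compactness of $X\times X$, choose a subsequence along which $(p_i,x_i)$ converges, say to $(p,x)$. Then $x\in\limsup F_i=F$. For any $y$ in $F$, inequality (1) gives

$$d(p_i,x_i)=d(p_i,F_i)\le d(p_i,y)+d(y,F_i).$$

The last term tends to $0$ because $y\in\liminf F_i$. Hence $d(p,x)\le d(p,y)$. ∎

We will combine the lemma with the usual *subsequence criterion*: in a metric space, $a_i\to a$ provided that every sequence of indices tending to infinity has a subsequence along which $a_i\to a$. This holds for both index sets, since failure of convergence yields indices $i_k\ge k$ with $a_{i_k}$ bounded away from $a$.

## 4 Hausdorff Metric Convergence and Selections

We use the terminology of [7]. A *selection* is a map $S:\mathcal C(X)\to X$ with $S(K)\in K$ for every $K$. It is a *nearest-point selection defined by $p$*, written $S_p$, if $S(K)$ is always a point of $K$ nearest to $p$. Ties may be broken in any manner. The *uniqueness set* $F^1$ of $F$ consists of those $p$ in $X$ that have exactly one nearest point in $F$.

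The next theorem comprises Theorems 3.4, 4.2 and 5.2 of [7].

**Theorem 4.1** *Let $(X,d)$ be a compact metric space, let $\{F_i\}$ be a family in $\mathcal C(X)$ indexed by the positive integers or the positive reals, and let $F\in\mathcal C(X)$. The following conditions are equivalent, all limits being taken as $i\to\infty$.*

*(i) $F=\liminf F_i=\limsup F_i$.*

*(ii) $\limsup F_i\subseteq F$, and for each $x$ in $F$ there are points $x_i\in F_i$ with $x_i\to x$.*

*(iii) $D(F_i,F)\to0$.*

*(iv) $\limsup F_i\subseteq F$, and $S_p(F_i)\to S_p(F)$ for each $p$ in $F^1$ and each nearest-point selection $S_p$ defined by $p$.*

Proof: (i) ⇒ (iii). Apply Lemma 3.1 with $p_i$ a point attaining the maximum in (2) for the sets $F_i$ and $F$. Along the subsequences that the lemma provides,

$$D(F_i,F)=|d(p_i,x_i)-d(p_i,F)|\ \longrightarrow\ |d(p,x)-d(p,F)|=0.$$

The subsequence criterion gives (iii).

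(iii) ⇒ (i). By (2), $d(x,F_i)\to d(x,F)$ for every $x$. So both sets in (3) equal $\{x:d(x,F)=0\}=F$.

(i) ⇒ (iv). The inclusion is part of (i). Apply Lemma 3.1 with $p_i=p$ and $x_i=S_p(F_i)$. Since $p\in F^1$, the limit $x$ can only be $S_p(F)$. The subsequence criterion gives $S_p(F_i)\to S_p(F)$.

(iv) ⇒ (ii). A point $x$ of $F$ is its own unique nearest point in $F$. Hence $x\in F^1$, and $x_i=S_x(F_i)\to S_x(F)=x$.

(ii) ⇒ (i). By the definitions, $F\subseteq\liminf F_i\subseteq\limsup F_i\subseteq F$. ∎

Continuity of nearest-point selections is the principal lemma behind Theorem 5.2 of [7]. Here it is a consequence. The following corollary recovers Lemma 5.1 and Corollaries 5.3 and 5.4 of that paper.

**Corollary 4.2** *In the setting of Theorem 4.1, the following hold.*

*(a) If $p\in F^1$, then every nearest-point selection $S_p$ is continuous at $F$.*

*(b) The theorem remains true if the selections in (iv) are replaced by all selections continuous at $F$.*

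*(c) If $F^1=X$, then the inclusion $\limsup F_i\subseteq F$ may be omitted from either form of (iv).*

Proof: Part (a) follows from the implication (iii) ⇒ (iv) for sequences. The condition described in (b) follows from (i) and (iii), and it implies (iv) by (a). For (c), either form gives $S_p(F_i)\to S_p(F)$ for every $p$ in $X$. Taking distances to $p$, we get $d(p,F_i)\to d(p,F)$ for every $p$, and (i) follows from (3). ∎

## 5 Application to Infinite Horizon Optimization

Now let the compact metric space $X$ be the space of feasible strategies. For $T>0$, let $X^*(T)\in\mathcal C(X)$ be the set of strategies that are optimal for horizon $T$. An *algorithm* in the sense of [7] assigns to each $T>0$ a non-empty closed subset $A(T)$ of $X^*(T)$. Put

$$A(\infty)=\limsup A(T)=\bigcap_{R>0}\ \overline{\bigcup_{T\ge R}A(T)}.$$

As a nested intersection of non-empty compact sets, $A(\infty)$ belongs to $\mathcal C(X)$. Given a nearest-point selection $S_p$, write $x_p^A(T)=S_p(A(T))$ and $x_p^A=S_p(A(\infty))$. We obtain Theorem 6.1 of [7].

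**Theorem 5.1** *For any algorithm $A$ on a compact metric space of strategies, the following conditions are equivalent, all limits being taken as $T\to\infty$.*

*(i) $A(\infty)=\liminf A(T)$.*

*(ii) Each $x^*$ in $A(\infty)$ is the limit of some family of strategies $x^*(T)\in A(T)$, $T>0$.*

*(iii) $D(A(T),A(\infty))\to0$.*

*(iv) $x_p^A(T)\to x_p^A$ for each $p$ in the uniqueness set of $A(\infty)$ and each nearest-point selection defined by $p$.*

Proof: Apply Theorem 4.1 with $F_T=A(T)$ and $F=A(\infty)$. The requirements on $\limsup F_T$ hold by the definition of $A(\infty)$. ∎

**Remark** The choice $A(T)=X^*(T)$ gives Corollary 6.2 of [7].
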